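# Beyond the Second Edge: Finite-Step Gradient Descent Unbalances Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are thought to balance the layers of a deep linear network. In the usual picture, the singular modes cross their stability edges one after another, each settles on a scalar two-cycle, and the oscillations erase the imbalance. We prove that this picture fails as soon as a second mode crosses its edge.

At every depth $L\ge3$ and every step size beyond the second edge, all aligned two-cycles that carry the two leading modes are unstable. If the target has distinct singular values and the top mode is in its two-cycle window, then almost every trajectory that fits the target even roughly exceeds a fixed level of imbalance infinitely often, however well balanced it starts. Neither result is perturbative.

We then identify what replaces the two-cycles. For nearly isotropic targets, the residual and the imbalance near the edge obey the integrable Nahm–Schmid equations. For two modes and $L\ge4$, this yields an open invariant set on which the loss stays small, the singular frames precess forever, and the imbalance is recurrently of the same order as the residual.

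## 1 Introduction

Poincaré called periodic orbits *the only breach* through which one can enter an otherwise inaccessible dynamical system [18]. The theory of large learning rates has used the same breach. Beyond the edge of stability [7], most exact results on factored models are organized around one orbit, the balanced two-cycle of a scalar chain.

We ask whether this orbit still describes training when more than one mode is unstable. The model is gradient descent $g_a(\theta)=\theta-a\nabla\ell(\theta)$ on

$$
\ell(W_1,\dots,W_L)=\tfrac12\|X-M\|_F^2,\qquad X=W_L\cdots W_1 .
$$

Gradient flow conserves the imbalances

$$
\Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top .
$$

If the layers are aligned with the singular frames of $M$, the modes decouple. The mode with singular value $s_i$ loses stability at

$$
a_i=\frac{2}{Ls_i^{2-2/L}} .
$$

Hofmann [11] calls this a ladder of spectral edges. Ghosh et al. [10] show that on the aligned manifold each rung adds an oscillating mode, and that the oscillation drives the layers toward balance. Whether generic trajectories behave this way depends on the stability of that manifold. Hofmann found a first obstruction, the rotational edge, at depth two with one oscillating mode. This left open greater depth, several oscillating modes, and the dynamics after alignment is lost.

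*Part I* shows that generic trajectories do not climb the ladder. An exact determinant formula proves that two oscillating modes always destabilize each other (Theorem 1). A rigidity argument turns this into a global statement: almost every trajectory either fails to fit the target or keeps creating imbalance (Theorem 2).

*Part II* describes the motion that appears instead. We derive the normal form at the edge in every depth and dimension, and find that its leading term is integrable. Averaging the next term gives a trapping region filled with precessing, unbalanced trajectories (Theorem 3).

The balancing effect of oscillations is thus a one-mode phenomenon. With two modes the residual can be a non-normal matrix, and a non-normal residual generates imbalance.

# Part I. The Ladder of Edges

## 2 The Second Edge

### 2.1 Setting

In Part I, $L\ge3$ and the widths are arbitrary. The target $M=\sum_i s_i\mathbf u_i\mathbf v_i^\top$ has rank at least two, with $s_1\ge s_2\ge\cdots>0$. The *gauge group* of orthogonal changes of basis in the hidden layers commutes with $g_a$.

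We call a point *aligned* if, in the singular frames of $M$ and in some gauge,

$$
W_l=\operatorname{diag}(x_l,y_l)\oplus\widetilde W_l .
$$

Nothing is required of the lower blocks $\widetilde W_l$. Alignment is preserved by $g_a$, and the two leading modes then evolve independently. Their products are $\pi_1=\prod x_l$ and $\pi_2=\prod y_l$. A periodic orbit is *unstable* if it has a multiplier of modulus greater than one.

### 2.2 Scalar Two-Cycles

A mode with target $s$ and equal weights follows

$$
f(x)=x-ax^{L-1}(x^L-s).
$$

Put $c=aLs^{2-2/L}/2$, so that mode $i$ has $c=a/a_i$. Write a positive two-cycle as $x=\bar xe^{\alpha}$, $x'=\bar xe^{-\alpha}$. The equations $f(x)=x'$ and $f(x')=x$ are linear in $a$ and $as$. Solving them gives

$$
a\bar x^{2L-2}=A(\alpha):=\frac{2\sinh\alpha\,\cosh(L-1)\alpha}{\sinh L\alpha},\qquad
s=\bar x^L\,\frac{\cosh(2L-1)\alpha}{\cosh(L-1)\alpha}. \tag{1}
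$$

Recall that a point is *chain recurrent* if it lies on periodic pseudo-orbits with arbitrarily small jumps.

**Proposition 1 (The two-cycle window).** *A positive two-cycle exists exactly when $c>1$, and it is unique. It is unstable if $(L-1)|\alpha|\ge0.3$. If $(1,c_L)$ is the maximal interval on which its multiplier lies in $(-1,1)$, then*

$$
7/6<c_L<1.44 .
$$

*For $0<c<c_L$, every chain recurrent point of $\max(f,0)$ on $[0,\infty)$ is $0$, $s^{1/L}$, or a point of the two-cycle.*

The proof is given in Appendix A.1. Numerically, $c_L\approx1.25$ [11].

### 2.3 The Misalignment Block

Suppose both leading modes are on positive two-cycles, with $x=\bar xe^\alpha$ and $y=\bar ye^\beta$. The signs of $\alpha$ and $\beta$ are arbitrary, so both relative phases are included. Perturb the leading block to

$$
W_l=\begin{pmatrix}x&b_l\\-b_{L+1-l}&y\end{pmatrix},\qquad b\in\mathbb R^L .
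$$

The $2\times2$ network has two isometric symmetries: conjugation by $\operatorname{diag}(1,-1)$, and $W_l\mapsto W_{L+1-l}^\top$. These perturbations are exactly those on which both act as $-1$. They therefore form an invariant subspace of the linearized dynamics.

Let $w_l=(y/x)^{l-(L+1)/2}$. Up to second order in $b$,

$$
X_{12}=-X_{21}=(xy)^{(L-1)/2}\sum_l w_lb_l,
$$

$$
X_{11}=x^L-\frac{x^L}{xy}\sum_{l+m>L+1}w_lw_mb_lb_m,\qquad
X_{22}=y^L-\frac{y^L}{xy}\sum_{l+m<L+1}w_lw_mb_lb_m .
$$

The perturbation has squared norm $2|b|^2$, and $ax^{L-1}(x^L-s_1)=x-x'$. Hence one gradient step acts on $b$ by

$$
J_{lm}=\delta_{lm}-w_lw_m\bigl(K-\xi\,\mathbf 1_{l+m>L+1}-\zeta\,\mathbf 1_{l+m<L+1}\bigr), \tag{2}
$$

where

$$
K=a(xy)^{L-1},\qquad \xi=\frac{x-x'}{y},\qquad \zeta=\frac{y-y'}{x}.
$$

Let $J'$ be the same matrix at the other point of the cycle. The eigenvalues of $J'J$ are hard to locate, but its determinant has a closed form at every depth.

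**Proposition 2 (Volume expansion).** *If $0<|\alpha|,|\beta|\le0.3/(L-1)$, then $\det(J'J)>1$.*

The proof is given in Appendices A.2 and A.3.

### 2.4 Instability of the Ladder

Let $a>a_2$. Consider an aligned orbit of period at most two along which $\pi_1,\pi_2>0$. We do not assume that it is balanced.

If one of the two modes is at rest, its product equals its target $s$. Its sharpness is $s^2\sum_lx_l^{-2}\ge Ls^{2-2/L}>2/a$, so the orbit is unstable.

If a mode moves, the update rule shows that $x_l(x_l-x_l')$ and $x_l'(x_l'-x_l)$ are nonzero and independent of $l$. So are $x_l'/x_l$ and $x_l^2$. After a gauge change by signs, the mode is a two-cycle of $f$ with $x>0$. On any two-cycle,

$$
f'(x)=1-aLx^{2L-2}-(L-1)\Bigl(1-\frac{x'}{x}\Bigr). \tag{3}
$$

If $x'<0$, this is below $-1$ at both points, and the orbit is unstable.

In the remaining case both modes are on positive two-cycles. Proposition 1 gives instability if either amplitude exceeds $0.3/(L-1)$, and Proposition 2 gives it otherwise.

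**Theorem 1 (No stable ladder beyond the second edge).** *Let $L\ge3$ and $a>a_2$. Every aligned orbit of period at most two with $\pi_1,\pi_2>0$ is unstable. The initializations that converge to any such orbit form a Lebesgue null set.*

The last statement follows by covering these orbits with countably many of the neighborhoods from Proposition 4 below.

*Remark (Depth two).* For $L=2$, rescale to $a=1$. Put $\sigma=\cosh2\alpha+\cosh2\beta-2$, $\rho=\sinh2\alpha-\sinh2\beta$ and $w=\rho^2-\sigma^2$. Then $J$ has diagonal entries $-\sigma\mp\rho$ and off-diagonal entries $-e^{\alpha+\beta}$. Therefore

$$
\operatorname{tr}J'J=2-2w,\qquad \det J'J=1+2w\cosh(2\alpha+2\beta)+w^2 .
$$

Two oscillating modes are unstable here too, except on the marginal set $w=0$.

### 2.5 History and Related Work

The decoupling of aligned modes is due to Saxe et al. [20]. Chen and Bruna [5] studied the balanced two-cycle, and Ghosh et al. [10] constructed two-cycles with $p$ oscillating modes at every depth. Their trajectories lie exactly on the aligned manifold. Theorem 1 is consistent with their construction, and shows that for $p\ge2$ these cycles attract only a null set. MacDonald and Vidal [14] proved local convergence to a two-cycle just above a simple first edge, so the first rung is attained.

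The closest result is Hofmann's rotational edge $a(s_1+s_2)=2$ [11, §6.2], which concerns depth two with the second mode at rest. The idea of isolating an antisymmetric block and testing its determinant comes from there.

## 3 The Imbalance Gap

Theorem 1 alone leaves open that trajectories become balanced in some other way, for example on a misaligned or chaotic attractor. We now exclude this. In this section the positive singular values of $M$ are distinct.

### 3.1 Balance Forces Alignment

Let $R=X-M$ and $G_l=\nabla_{W_l}\ell$. Since $W_{l+1}^\top G_{l+1}=G_lW_l^\top$,

$$
\Delta_l^+=\Delta_l+a^2\bigl(G_{l+1}^\top G_{l+1}-G_lG_l^\top\bigr). \tag{4}
$$

Suppose that $\theta$ and $g_a(\theta)$ are both *balanced*, meaning that all $\Delta_l$ vanish. Starting from a singular value decomposition of $W_1$, we can write $W_l=U_l\Lambda U_{l-1}^\top$. Here $\Lambda=\operatorname{diag}(\lambda_j)$ is positive and each $U_l$ has orthonormal columns. In particular, balanced points with the same product are gauge equivalent.

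Set $\widetilde R=U_L^\top RU_0$ and

$$
\psi(l)=\sum_{i,j}\widetilde R_{ij}^2\,\lambda_i^{2(L-l)}\lambda_j^{2(l-1)} .
$$

Then $\|G_l\|_F^2=\psi(l)$ for $1<l<L$, while

$$
\|G_1\|_F^2=\|\Lambda^{L-1}U_L^\top R\|_F^2\ge\psi(1),\qquad
\|G_L\|_F^2=\|RU_0\Lambda^{L-1}\|_F^2\ge\psi(L).
$$

By (4), all $\|G_l\|_F$ are equal. The convex function $\psi$ thus has an interior maximum on $[1,L]$, so it is constant. This forces $\widetilde R_{ij}=0$ unless $\lambda_i=\lambda_j$. It also forces equality at both ends, which means $U_L^\top R=\widetilde RU_0^\top$ and $RU_0=U_L\widetilde R$. The identity $G_2^\top G_2=G_1G_1^\top$ now says that $\widetilde R$ is normal.

Consequently $\widetilde M=\Lambda^L-\widetilde R$ is normal, commutes with $\Lambda$, and satisfies

$$
MU_0=U_L\widetilde M,\qquad M^\top U_L=U_0\widetilde M^\top . \tag{5}
$$

A nonreal eigenvalue pair of $\widetilde M$ would give $M$ a repeated positive singular value. So $\widetilde M$ is symmetric, and we diagonalize it together with $\Lambda$.

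**Proposition 3 (Rigidity of balance).** *If $\theta$ and $g_a(\theta)$ are balanced, the frames can be chosen so that (5) holds with $\widetilde M=\operatorname{diag}(m_j)$ and $m_j\in\{0,\pm s_1,\pm s_2,\dots\}$. The gradient step keeps the frames and maps $\lambda_j$ to $\lambda_j-a\lambda_j^{L-1}(\lambda_j^L-m_j)$.*

### 3.2 Avoiding Unstable Gauge Orbits

A trajectory may drift along a gauge orbit without converging. We need a form of the stable manifold argument that allows this.

**Proposition 4 (Null trapped sets).** *The gauge orbit of an unstable fixed point of $g_a^2$ has an open neighborhood $\mathcal N$ with the following property: the points whose even iterates eventually stay in $\mathcal N$ form a null set.*

The proof is given in Appendix B.

### 3.3 Almost Every Trajectory Creates Imbalance

Write $\|\Delta\|=\max_l\|\Delta_l\|_F$, and let $\|\cdot\|_2$ be the operator norm.

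**Theorem 2 (Imbalance gap).** *Let $L\ge3$, let the positive singular values of $M$ be distinct, and let $a_2<a<c_La_1$. There is $\eta>0$ such that, for Lebesgue almost every initialization,*

$$
\limsup_{k\to\infty}\|X(\theta_k)-M\|_2\le\frac{s_1}2
\quad\Longrightarrow\quad
\limsup_{k\to\infty}\|\Delta(\theta_k)\|>\eta .
$$

The constant $\eta$ does not depend on the initialization. From a Gaussian initialization of tiny scale, gradient flow keeps the imbalance tiny forever. At these step sizes, gradient descent almost surely either fails to fit the target or raises the imbalance above $\eta$ infinitely often.

*Proof.* Bounds on $X$ and $\Delta$ bound $\theta$. Otherwise, normalizing a divergent sequence would give a nonzero balanced point with zero product. Hence

$$
\mathcal K_\eta=\{\theta:\ \|X-M\|_2\le s_1/2,\ \|\Delta\|\le\eta\}
$$

is compact. A trajectory violating the implication is bounded and has its $\omega$-limit set in $\mathcal K_\eta$.

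Call a compact set $\mathcal S$ *recurrent* if $g_a(\mathcal S)=\mathcal S$ and each of its points is chain recurrent within $\mathcal S$. The $\omega$-limit set of a bounded trajectory is recurrent. By uniform continuity, so is a Hausdorff limit of recurrent sets.

*Step 1: recurrent subsets of $\mathcal K_0$.* Proposition 3 applies at each point of such a set. There $\lambda_j^L\le3s_1/2$ and $\lambda_j^L-m_j\le s_1/2$, so

$$
a\lambda_j^{L-2}(\lambda_j^L-m_j)\le1.44\cdot\frac2L\cdot\frac32\cdot\frac12<1 .
$$

Thus each $\lambda_j$ stays positive and keeps its target $m_j$. If $m_j\le0$, then along a backward orbit in the set, $\lambda_j$ grows by at least $a\lambda_j^{2L-1}$ per step. This contradicts compactness.

It follows that $X=\sum_i\pi_i\mathbf u_i\mathbf v_i^\top$ with $\pi_i\ge0$. The continuous function $\pi_i^{1/L}$ evolves by the scalar map with $c=a/a_i<c_L$, and its values are chain recurrent. By Proposition 1 it takes at most four values, all of period at most two. Moreover, $a_2<1.44\,a_1$ gives $s_2>s_1/2$, so $\pi_1,\pi_2>0$.

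All recurrent subsets of $\mathcal K_0$ therefore lie in finitely many gauge orbits $\mathcal O_j$ of fixed points of $g_a^2$. By Theorem 1, these are unstable.

*Step 2: small imbalance.* Choose disjoint neighborhoods $\mathcal N_j\supset\mathcal O_j$ as in Proposition 4, so small that $g_a^2$ maps no point of one into another. For some $\eta>0$, every recurrent subset of $\mathcal K_\eta$ lies in $\bigcup_j\mathcal N_j$. Otherwise a Hausdorff limit as $\eta\to0$ would contradict Step 1.

For this $\eta$, the even iterates of a violating trajectory eventually stay in a single $\mathcal N_j$. Such trajectories start in a null set. $\square$

### 3.4 History and Related Work

The conservation law and the structure of balanced points are from [1, 9]. Balancing by large steps was proved for scalar and rank-one problems by Wang et al. [22], Chen and Bruna [5], and Moon [16]. Related results hold for scalar chains [12] and on the aligned manifold [10]. Avoidance of unstable fixed points goes back, in optimization, to [13].

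In settings where balanced minima are not the flattest, large steps can select an unbalanced minimum instead [15]. That mechanism is absent here: for the present loss, the balanced minima are flattest [17]. The imbalance in Theorem 2 is produced by the oscillation itself.

# Part II. What Replaces the Ladder

## 4 The Nahm Limit

### 4.1 Normal Form at the Edge

Let all matrices be $d\times d$, let $L\ge2$, and take

$$
a=\frac2L(1+\varepsilon),\qquad M=\operatorname{diag}(s_i),\qquad |s_i-1|\le\delta\varepsilon,\qquad \delta\le1 . \tag{6}
$$

Matrix norms are now Frobenius norms. Introduce coordinates

$$
W_l=M^{1/L}+\frac ZL+T_l,\qquad T_l=Y_l-Y_{l-1},\qquad Y_0=Y_L=0,
$$

with $Z,Y=O(\sqrt\varepsilon)$. We use $L$ times the Euclidean metric, which is $\|Z\|^2+|Y|^2$ with $|Y|^2=L\sum_l\|T_l\|^2$. We fix the gauge by taking each $Y_l$ symmetric. Then

$$
X-M=Z+O(\varepsilon),\qquad \Delta_l=2(Y_{l+1}-2Y_l+Y_{l-1})+O(\varepsilon). \tag{7}
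$$

Write $Z=E+\Omega$ with $E$ symmetric and $\Omega$ antisymmetric. Define

$$
\bar Y=\frac1L\sum_lY_l,\qquad \phi_l=\frac{l(L-l)}{L^2},\qquad \kappa=\frac{L^2-1}{3L^2},\qquad \nu=\frac{L-1}{3L^2}.
$$

Split $Y_l=\kappa^{-1/2}\phi_l\Gamma+Y_l^\perp$, where $Y^\perp$ has mean zero. Then $|Y|^2=\|\Gamma\|^2+|Y^\perp|^2$. By (7), $\Gamma$ is an imbalance shared by all layers.

Finally, let $\mathsf R(Z,Y)=(-Z,Y)$ and $\nabla^\pm=(\partial_Z,-\partial_Y)$.

**Proposition 5 (Normal form).** *After a polynomial change of coordinates tangent to the identity, and modulo gauge,*

$$
g_a=\mathsf R\circ\bigl(\varphi^1+\nabla^\pm\Psi\bigr)+O(\varepsilon^2+\delta\varepsilon^{3/2}). \tag{8}
$$

*Here $\varphi^t$ is the flow of*

$$
\dot Z=2\sqrt\kappa\,[Z,\Gamma],\qquad \dot\Gamma=\sqrt\kappa\,[Z,Z^\top],\qquad \dot Y^\perp=0, \tag{9}
$$

*and, with $B_l=ZY_{l-1}-Y_lZ$,*

$$
\begin{aligned}
\Psi={}&\varepsilon\|Z\|^2-\nu\Bigl[(5L-4)\operatorname{tr}E^4+(L-2)\operatorname{tr}\Omega^4+\tfrac{3(L-1)}2\|E\Omega+\Omega E\|^2+\tfrac{L-5}2\|[E,\Omega]\|^2\Bigr]\\
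&+\frac2L\sum_l\|B_l\|^2-4\|[Z,\bar Y]\|^2+\sum_l\frac{L+1-2l}{2L}\bigl\langle T_l^2,[Z,Z^\top]\bigr\rangle .
\end{aligned} \tag{10}
$$

The proof is given in Appendix C.1.

### 4.2 Integrability

After rescaling time, (9) reads

$$
\dot E=[\Omega,\Gamma],\qquad \dot\Omega=[E,\Gamma],\qquad \dot\Gamma=[\Omega,E].
$$

These are the Nahm–Schmid equations for the triple $(i\Gamma,iE,\Omega)$. They have the Lax form $\dot{\mathcal A}=[\mathcal A,\mathcal B]$, where for any $\mu\ne0$

$$
\mathcal A=\Gamma+\tfrac12(\mu Z+\mu^{-1}Z^\top),\qquad \mathcal B=\tfrac12(\mu^{-1}Z^\top-\mu Z).
$$

The spectrum of $\mathcal A$ is therefore conserved. So is $\|Z\|^2+2\|\Gamma\|^2$, and the flow is bounded. Since it commutes with $\mathsf R$, Gronwall's inequality and (8) show that $((-1)^kZ_k,Y_k)$ follows (9) with error $O(\varepsilon)$ for $O(\varepsilon^{-1/2})$ steps.

On the aligned manifold with all modes diagonal, the commutators vanish and (9) is trivial. Away from it, this flow is faster than scalar balancing by a factor of order $\varepsilon^{-1/2}$.

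### 4.3 Permanent Precession

The term $\nabla^\pm\Psi$ slowly moves the conserved quantities of (9). For two modes, we can show that it confines them to a compact set containing no equilibrium of (9).

**Theorem 3 (A precessing trapping region).** *Let $L\ge4$ and $d=2$. There are $\delta,\varepsilon_0,C>0$, depending only on $L$, such that the following holds under (6) for $0<\varepsilon<\varepsilon_0$. The map $g_a$ has a nonempty open forward invariant set in which every trajectory has these properties:*

1. *At every step, $\ell\le C\varepsilon$ and $|X_{12}-X_{21}|\ge\sqrt\varepsilon/C$.*
2. *Every window of $C/\sqrt\varepsilon$ steps contains a step at which $\|\Delta_l\|\ge\sqrt\varepsilon/C$ for all $l$.*
3. *The trajectory converges to no periodic orbit of period less than $1/(C\sqrt\varepsilon)$.*

The proof is given in Appendix C.2. In particular, the hypothesis on the fit in Theorem 2 can hold on an open set of initializations. Training need not break down when the ladder does.

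### 4.4 History and Related Work

Hofmann [11] observed a persistently misaligned state numerically at depth two. Theorem 3 proves that such states occur in deeper networks.

The feedback between oscillation and sharpness in (9) is a matrix version of the self-stabilization of Damian et al. [8]. Central flows [6] model the time average of oscillations with several unstable eigenvalues, whereas (9) describes the oscillations themselves. For the Nahm–Schmid equations and their Lax pair, see [3]. The squared-gradient corrections in $\Psi$ are of the kind familiar from backward error analysis [2], and the averaging method is classical [19].

## 5 Conclusion

The scalar two-cycle describes generic training of a deep linear network at most until a second mode reaches its edge. After that, the aligned two-cycles are unstable at every depth $L\ge3$. Throughout the rest of the two-cycle window, almost no trajectory that fits the target stays close to balance. Near an isotropic target, the replacement is an integrable exchange between residual and imbalance.

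The results have limits. The constant $\eta$ comes from compactness and is not explicit. Theorem 2 stops where the top mode loses its two-cycle. Theorem 3 requires two nearly equal modes and $L\ge4$. It does not identify the attractor inside the trapping region, or show that small random initializations enter it.

# Part III. Appendix

## A Derivations for Section 2: The Second Edge

### A.1 Proof of Proposition 1

*Existence.* Take $\alpha>0$ and put $t=(L-1)\alpha$. Since $A=1-\sinh((L-2)\alpha)/\sinh(L\alpha)$, the function $A$ increases from $2/L$. Since $L\sinh\alpha\le\sinh L\alpha$, we have $2\le LA\le2\cosh t$. By (1),

$$
c=\frac{LA(\alpha)}2\left(\frac{\cosh(2L-1)\alpha}{\cosh t}\right)^{2-2/L}.
$$

This increases strictly from $1$ to $\infty$, which gives existence and uniqueness. Convexity of $\log\cosh$ and the bound $\tanh r\le r$ give

$$
(\cosh2t/\cosh t)^2\le c\le e^{4t^2}. \tag{11}
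$$

*Multiplier.* By (3),

$$
2e^{2t}-1\le-f'(x)\le e^t+e^{3t}-1+2t,
$$

$$
1+2t-e^{-t}-e^{-3t}\le f'(x')\le2e^t-1-2e^{-2t}.
$$

For $t\ge0.3$, the multiplier is at most $-2.6\cdot0.45<-1$. For $t\le0.24$, it is at least $-2.81\cdot0.31>-1$. If it is positive in this range, it is at most

$$
(\cosh t+\cosh3t-1)^2-(\sinh t+\sinh3t+2t)^2\le(1+6t^2)^2-36t^2<1 .
$$

Inserting $t=0.24$ and $t=0.3$ in (11) gives the bounds on $c_L$.

*Recurrence.* Let $h$ be $\max(f,0)$ in the coordinate $u=x^L/s$. It maps every sufficiently large interval $[0,u_0]$ continuously into itself. We use two known results.

- If the periodic points of a continuous interval map form a closed set, then every chain recurrent point is periodic [4].
- Wherever $h>0$ and $h'\ne0$, the Schwarzian derivative of $h$ is negative [11, §4.4, with interpolation parameter $2/L$].

It remains to exclude periods above two. For $c\le1$ there is no two-cycle, and Sharkovskii's theorem applies.

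Let $1<c<c_L$, with attracting cycle $u_-<1<u_+$. By Descartes' rule, $f$ has one positive critical point. Its coordinate $u_*$ is less than $1$, because $h'(1)=1-2c<0$. Let $I\subset(0,1)$ be the immediate basin of $u_-$ under $h^2$. Then $h(I)\subset(1,\infty)$, and $h^2$ maps $\partial I$ into itself.

We claim that $u_*\in I$, following Singer [21]. Otherwise $h^4$ is an increasing diffeomorphism of $I$ that fixes both endpoints and $u_-$. Its derivative equals $1$ somewhere on each side of $u_-$ and is smaller at $u_-$. A negative Schwarzian derivative forbids such a positive local minimum.

Since $h^2$ is nondecreasing on $[u_*,1]$, it fixes the right endpoint of $I$. By uniqueness of the two-cycle, that endpoint is $1$. The basin of the cycle thus contains $h([u_*,1))=(1,\max h]$. Every nonconstant periodic orbit meets this interval, because $h(u)>u$ on $(0,1)$. So the two-cycle is the only one. $\square$

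### A.2 The Determinant

Exchanging the two modes reverses the indices in (2) and preserves $\det J$. We may therefore assume $\beta>\alpha$. The case $\beta=\alpha$ will follow by continuity. Define

$$
z=\frac{x+y}{x'+y'},\qquad q=e^{2\lambda}=\frac yx,\qquad e^{2\lambda'}=\frac{x'}{y'},
$$

$$
\tau=\tanh\lambda,\qquad \tau'=\tanh\lambda',\qquad \tau_+=2z\tau+\tau',\qquad \tau_-=\frac{\tau'}{2z-1}.
$$

Appendix A.3 shows that $\tau,\tau'>0$ and $z>1/2$. The tuple $(x,y,x',y')$ is proportional to $(1-\tau,\,1+\tau,\,(1+\tau')/z,\,(1-\tau')/z)$. With $\chi=(2z-1)/(z^2(1-\tau^2))$, substitution gives

$$
\begin{gathered}
q(1-\xi^2)=\chi(1+\tau_+)(1-\tau_-),\qquad q^{-1}(1-\zeta^2)=\chi(1-\tau_+)(1+\tau_-),\\
\zeta-\xi=\chi(\tau_++\tau_-)=\frac{2(\tau_+-\tau)}{z(1-\tau^2)},\qquad
\frac{\xi+\zeta}2=\frac{z-1+\tau(z\tau+\tau')}{z(1-\tau^2)} .
\end{gathered} \tag{12}
$$

Let $H_n$ be the $n\times n$ matrix with entries

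$$
q^{n+1-2l}\delta_{lm}+\xi\,\mathbf 1_{l+m>n+1}+\zeta\,\mathbf 1_{l+m<n+1}.
$$

Since $\prod w_l=1$, we have $\det J=\det(H_L-K\mathbf 1\mathbf 1^\top)$, which is affine in $K$. Let $P_n$ and $Q_n$ be the values of $\det(H_n-K\mathbf 1\mathbf 1^\top)$ at $K=\xi$ and $K=\zeta$.

At $K=\xi$, the last row is $(-\xi,0,\dots,0,q^{1-n})$. Eliminate it, and then use linearity in the first row. This gives the first recurrence below, and the second follows by symmetry:

$$
\begin{aligned}
P_n&=(1-\xi^2)P_{n-2}+(\zeta-\xi)q^{1-n}Q_{n-2},\\
Q_n&=(1-\zeta^2)Q_{n-2}-(\zeta-\xi)q^{n-1}P_{n-2}.
\end{aligned}
$$

The initial values are $P_0=Q_0=1$, $P_1=1-\xi$ and $Q_1=1-\zeta$. Write $q^{n/2}P_n=p_n+r_n$ and $q^{-n/2}Q_n=p_n-r_n$. By (12), the recurrences and initial values are solved by

$$
\binom{p_n}{r_n}=\frac{(2z-1)^{\lfloor n/2\rfloor}}{z^n(1-\tau^2)^{n/2}}
\begin{pmatrix}1&-\tau_-\\ \tau_+&1\end{pmatrix}^{n}\binom10 .
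$$

Put $\varrho^2=\tau_+\tau_-$, and define real numbers $\mathsf C,\mathsf S,\mathsf T$ by

$$
(1+i\varrho)^L=\mathsf C+iL\varrho\,\mathsf S,\qquad \tanh L\lambda=L\tau\,\mathsf T .
$$

For $n=L$, the first column of the matrix power is $(\mathsf C,L\tau_+\mathsf S)$. Affine interpolation in $K$ now gives

$$
-\det J=\frac{(2z-1)^{\lfloor L/2\rfloor}\cosh L\lambda}{z^L(1-\tau^2)^{L/2}}
\left[\widehat K\,\frac{\tau_+\mathsf S-\tau\mathsf T\mathsf C}{\tau_+-\tau}-\mathsf C+L^2\tau\tau_+\mathsf S\mathsf T\right], \tag{13}
$$

where

$$
\widehat K=LKz(1-\tau^2)-L(z-1)-L\tau(z\tau+\tau').
$$

### A.3 Proof of Proposition 2

*Ranges.* The function $A$ is even. For $0<\alpha\le0.3/(L-1)$,

$$
0\le(\log A)'=\coth\alpha-L\coth L\alpha+(L-1)\tanh((L-1)\alpha)\le0.3(L-1).
$$

By (1), $|\log(\bar y/\bar x)|\le0.15(\beta-\alpha)$. Hence $\lambda$ and $\lambda'$ lie between $0.425(\beta-\alpha)$ and $0.575(\beta-\alpha)$. Also $z$ lies between $e^{2\alpha}$ and $e^{2\beta}$. This gives

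$$
0<\tau,\tau'\le\frac{0.345}{L-1},\qquad \tau'\le1.36\,\tau,\qquad L\lambda\le0.52,\qquad |\log z|\le\frac{0.6}{L-1}.
$$

In particular $0.74\le z\le1.35$, $\tau_+>\tau$, and $0.9\le\mathsf T\le1$. Moreover,

$$
(L-1)^2\varrho^2\le0.345^2\,\frac{2z+1}{2z-1}\le0.62 .
$$

Let $b=(L-1)(L-2)\varrho^2/6$. The binomial series for $\mathsf S$ and $\mathsf C$ alternate with decreasing terms, so

$$
\mathsf S\ge1-b\ge0.89,\qquad \mathsf C\le1-0.94\binom L2\varrho^2\le1-2.8\,b .
$$

Thus $\mathsf T\mathsf C\le\mathsf S$, and the fraction inside the bracket of (13) is at least $\mathsf S$.

*One step.* By (1) and $A\ge2/L$,

$$
K\ge\frac2L\Bigl(\frac{xy}{x'y'}\Bigr)^{(L-1)/2}\ge\frac2Lz^{L-1}(1-\tau^2)^{(L-1)/2}.
$$

Put $K_0=2z^L-L(z-1)$, which exceeds $1$ by Bernoulli's inequality. Using $z^{L-1}\le1.83$ and $L\tau\tau_+\le0.34$, we obtain

$$
\widehat K\ge K_0-(L+1)z^L\tau^2-L\tau(z\tau+\tau')\ge K_0-1.72\,L\tau\tau_+>0 .
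$$

The bracket in (13) is therefore at least

$$
K_0-1+0.89\,(0.9L^2-1.72L)\,\tau\tau_+-(K_0-2.8)\,b .
$$

We have $K_0<5$ for $z\ge1$ and $K_0\le2.9$ for $z\le1$. Hence $(K_0-2.8)/(2z-1)\le2.2$, and

$$
(K_0-2.8)\,b\le\tfrac12(L-1)(L-2)\,\tau\tau_+<0.89\,(0.9L^2-1.72L)\,\tau\tau_+ .
$$

So the bracket exceeds $K_0-1$, and

$$
-\det J\ge z^{-L}(2z-1)^{\lfloor L/2\rfloor}\,\Theta(z)>0,\qquad \Theta(z)=2z^L-Lz+L-1 . \tag{14}
$$

The first inequality is strict unless $\alpha=\beta$.

*Two steps.* For $J'$, the bound (14) holds with $1/z$ in place of $z$. Put $z=e^v$ and $e_*=z+z^{-1}-2$, so that $e_*\le0.37/(L-1)^2$. Then

$$
\Theta(z)\Theta(1/z)=1+4(L-1)(\cosh Lv-1)-4L(\cosh((L-1)v)-1)-2L(L-1)(\cosh v-1).
$$

For $j\ge1$, the coefficient of $v^{2j}/(2j)!$ is

$$
L(L-1)\bigl[4L^{2j-1}-4(L-1)^{2j-1}-2\bigr]\ge2L(L-1).
$$

Hence $\Theta(z)\Theta(1/z)\ge1+L(L-1)e_*$. Since $(2z-1)(2/z-1)=1-2e_*$,

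$$
\det(J'J)\ge(1-Le_*)\bigl(1+L(L-1)e_*\bigr)=1+Le_*\bigl(L-2-L(L-1)e_*\bigr)\ge1 .
$$

If $\alpha\ne\beta$, then (14) is strict. If $\alpha=\beta\ne0$, then $e_*>0$ and the last inequality is strict. $\square$

## B Derivations for Section 3: The Imbalance Gap

We prove Proposition 4. Let $\Phi=g_a^2$, let $p$ be the unstable fixed point, and let $\mathcal O$ be its gauge orbit. Choose $\rho>1$ below the spectral radius of $D\Phi(p)$ and different from the modulus of every eigenvalue.

Take adapted Euclidean norms on the spectral subspaces outside and inside the circle of radius $\rho$. The difference of their squares is a quadratic form $Q_p$. It is positive on the outer subspace, and for some $c>0$ it satisfies

$$
Q_p(D\Phi(p)v)\ge\rho^2Q_p(v)+2c|v|^2 .
$$

Average $Q_p$ over the stabilizer of $p$, transport it along $\mathcal O$, and extend it continuously. For small $r>0$ and a small neighborhood $\mathcal N$ of $\mathcal O$,

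$$
Q_{\Phi(\theta)}\bigl(\Phi(\theta+v)-\Phi(\theta)\bigr)\ge\rho^2Q_\theta(v)+c|v|^2\qquad(\theta\in\mathcal N,\ |v|\le r). \tag{15}
$$

Keep $r$ fixed and shrink $\mathcal N$. Because $\mathcal O$ consists of fixed points, $\sup_{\mathcal N}|\Phi-\mathrm{id}|$ becomes arbitrarily small.

Suppose the $\Phi$-orbits of $\theta$ and $\theta+v$ both stay in $\mathcal N$, with $|v|\le r/2$ and $Q_\theta(v)>0$. By (15), the value of $Q$ on their difference grows geometrically until the difference has length in $[r/2,r]$. At that step, $Q$ increases by at least $cr^2/4$. This is impossible for small $\mathcal N$, because neither point moves appreciably.

The set of points trapped in $\mathcal N$ thus misses a truncated open cone at each of its points. It has no density points, so it is null. Finally, $g_a$ is polynomial and $Dg_a(0)=I$, so it is a local diffeomorphism almost everywhere. Preimages of null sets are therefore null. $\square$

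## C Derivations for Section 4: The Nahm Limit

### C.1 Proof of Proposition 5

The base point $W_l=M^{1/L}$ is a minimum, and the Taylor coefficients of $\ell$ there differ from those for $M=I$ by $O(\delta\varepsilon)$. We may thus take $M=I$, at a cost $O(\delta\varepsilon^{3/2})$ in the map. For now, $Y$ is not assumed symmetric. With $F=2(1+\varepsilon)\ell-\|Z\|^2$,

$$
g_a=\mathsf R\circ(\mathrm{id}+\nabla^\pm F).
$$

Expand $X=I+Z+X_2+X_3+\cdots$ by degree. With $p=1-1/L$ and $Q=\sum_{l>m}T_lT_m$,

$$
X_2=\tfrac p2Z^2+[Z,\bar Y]+Q .
$$

Up to $O(\varepsilon^{5/2})$, we have $F=F_e+F_o+F_4$, where

$$
F_e=2\langle Z,[Z,\bar Y]\rangle,\qquad F_o=p\langle Z,Z^2\rangle+2\langle Z,Q\rangle,\qquad F_4=\varepsilon\|Z\|^2+\|X_2\|^2+2\langle Z,X_3\rangle .
$$

Here $F_e$ is even in $Z$ and $F_o$ is odd. Let $V_e,V_o,V_4$ be their images under $\nabla^\pm$. Call a vector field odd if it anticommutes with $\mathsf R$, as $V_o$ does.

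*Removing the odd terms.* Change coordinates by $\mathrm{id}+\frac12V_o+U$, with $U$ odd and cubic. Then $\mathsf R\circ g_a$ becomes

$$
\mathrm{id}+V_e+V_4-\tfrac12DV_o\,V_o-\tfrac12(DV_e\,V_o+DV_o\,V_e)-2U+O(\varepsilon^2).
$$

Choose $U$ to cancel all odd terms. The time-one map of $V_e$ is $\mathrm{id}+V_e+\frac12DV_e\,V_e+O(\varepsilon^2)$. For any $V=\nabla^\pm F_*$ we have $DV\,V=\frac12\nabla^\pm(\|\partial_ZF_*\|^2-|\partial_YF_*|^2)$. This gives (8) with

$$
\Psi=F_4^{\rm even}-\frac14\sum_{*\in\{e,o\}}\bigl(\|\partial_ZF_*\|^2-|\partial_YF_*|^2\bigr). \tag{16}
$$

*The flow and the gauge.* Summation by parts gives $\langle\phi S,Y\rangle=2\langle S,\bar Y\rangle$ and $|\phi S|^2=\kappa\|S\|^2$ for any matrix $S$. Hence $\partial_YF_e=\phi\,[Z^\top,Z]$, and $\partial_ZF_e=4[Z,\bar Y]$ for symmetric $Y$. So $V_e$ preserves the symmetric slice and equals (9) there.

A small gauge rotation with antisymmetric generators $S_l$ adds $S_l$ to $Y_l$, up to an error $O(\sqrt\varepsilon\,|S|+|S|^2)$ in all coordinates. The slice is thus transverse to the gauge orbits, in the new coordinates as well. One step leaves it by $O(\varepsilon^{3/2})$. Rotating back changes the other coordinates by $O(\varepsilon^2)$. Only the restriction of $\Psi$ to the slice is therefore needed.

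*Terms without $Y$.* Let $\Sigma=ZZ^\top+Z^\top Z=2(E^2-\Omega^2)$, so that $\partial_ZF_o=p(Z^2+\Sigma)+2Q$. The quartic terms of (16) without $Y$ are

$$
\tfrac{p^2}4\|Z^2\|^2+\tfrac{p(2p-1)}3\langle Z,Z^3\rangle-\tfrac{p^2}4\|Z^2+\Sigma\|^2+\tfrac\kappa4\|[Z,Z^\top]\|^2 .
$$

They give the first line of (10), by the identities

$$
\langle Z^2,\Sigma\rangle=2\langle Z,Z^3\rangle=2\operatorname{tr}(E^4-\Omega^4),\qquad [Z,Z^\top]=2[\Omega,E],
$$

$$
\|\Sigma\|^2=4\operatorname{tr}(E^4+\Omega^4)+2\|[E,\Omega]\|^2+2\|E\Omega+\Omega E\|^2 .
$$

*Terms with $Y$.* Let $Q_{>l}$ and $Q_{<l}$ be the parts of $Q$ with both indices above or below $l$. The part of $X_3$ linear in $Z$ is

$$
\frac1L\sum_l\bigl(Q_{>l}Z+ZQ_{<l}-Y_lZY_{l-1}\bigr).
$$

The symmetric part of $Q_{>l}$ is $\frac12(Y_l^2-\sum_{m>l}T_m^2)$, and similarly for $Q_{<l}$ and $Q$. The derivative of $F_o$ in $T_l$ is $2B_l$, and the mean of the $B_l$ is $[Z,\bar Y]$. With $\mathcal D=\frac1L\sum\|B_l\|^2$, the contributions to (16) are as follows.

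| Source | Contribution |
|---|---|
| $\Vert X_2\Vert^2$ | $\Vert[Z,\bar Y]\Vert^2+p\langle Z^2,Q\rangle+\Vert Q\Vert^2$ |
| $2\langle Z,X_3\rangle$ | $\mathcal D-\sum_l\bigl(\frac{l-1}L\Vert T_lZ\Vert^2+\frac{L-l}L\Vert ZT_l\Vert^2\bigr)$ |
| $\partial_ZF_e$ | $-4\Vert[Z,\bar Y]\Vert^2$ |
| $\partial_ZF_o$ | $-p\langle Z^2,Q\rangle-\Vert Q\Vert^2+\frac p2\sum_l(\Vert T_lZ\Vert^2+\Vert ZT_l\Vert^2)$ |
| $\partial_YF_o$ | $\mathcal D-\Vert[Z,\bar Y]\Vert^2$ |

Their sum is the second line of (10). $\square$

### C.2 Proof of Theorem 3

Divide all traces by two, in both the metric and $\Psi$. This leaves $\nabla^\pm\Psi$ unchanged. Measure coordinates in units of $\sigma=\sqrt{\varepsilon/(2\nu)}$. Then (8) becomes

$$
\mathsf R\circ\bigl(\varphi^\sigma+\sigma^2\nabla^\pm\Psi\bigr)+O(\sigma^3+\delta\sigma^2), \tag{17}
$$

with $\varepsilon$ replaced by $2\nu$ in $\Psi$.

From now on, $E$ and $\Gamma$ denote traceless parts. With $\mathsf j$ the rotation by a right angle, write

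$$
Z=e_0I+E+\omega\mathsf j,\qquad Y_l=\kappa^{-1/2}\phi_l\Gamma+N_l,
$$

where $\bar N$ is a scalar matrix. Identify a traceless symmetric matrix with its first column, viewed as a complex number. Put $e=|E|$ and $\gamma=|\Gamma|$.

*The fast flow.* Up to a constant rescaling of time, (9) is

$$
\dot E=i\omega\Gamma,\qquad \dot\Gamma=i\omega E,\qquad \dot\omega=-E\wedge\Gamma .
$$

It conserves $e_0$, $N$, and

$$
D=\omega^2-e^2,\qquad S=e^2+\gamma^2 .
$$

For $D>0$, the vectors $E\pm\Gamma$ rotate through angles $\pm\vartheta$, where $\dot\vartheta=\omega\ne0$. The motion is periodic, and half a period negates $(E,\Gamma)$.

Write $\langle\cdot\rangle$ for the time average. Averaging the derivative of $\omega\,E\wedge\Gamma$ gives

$$
\langle\omega^2\gamma^2+(E\wedge\Gamma)^2\rangle=\langle\omega^2e^2\rangle . \tag{18}
$$

The mean of $e^2$ over $\vartheta$ is $S/2$, and time has density proportional to $1/|\omega|$ in $\vartheta$. Both $e^2/|\omega|$ and $|\omega|$ increase with $e^2$. Chebyshev's integral inequality therefore gives

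$$
\langle e^4\rangle\ge\tfrac S2\langle e^2\rangle,\qquad \langle\omega^4\rangle\ge\bigl(D+\tfrac S2\bigr)\langle\omega^2\rangle . \tag{19}
$$

The first bound implies $\langle(E\cdot\Gamma)^2\rangle\le\langle e^2\gamma^2\rangle\le\langle e^4\rangle$.

*The slow drift.* For a conserved quantity $I$, put $I'=\langle\nabla I\cdot\nabla^\pm\Psi\rangle/(8\nu)$. First let $e_0=0$ and $N=0$. We have

$$
B_l=\tfrac12[Z,Y_l+Y_{l-1}]-\tfrac12(ZT_l+T_lZ),\qquad
\frac1{\kappa L}\sum_l(\phi_l+\phi_{l-1})^2=\frac{2L^2-3}{5L^2}.
$$

With $m=(4L^2-1)/(5(L-1))$, formula (10) then reduces to

$$
\begin{aligned}
\Psi/\nu={}&2(e^2+\omega^2)-(5L-4)e^4-(L-2)\omega^4-2(L-5)e^2\omega^2\\
&-2m\bigl(\omega^2\gamma^2+(E\wedge\Gamma)^2\bigr)+\tfrac6{L-1}(E\cdot\Gamma)^2 .
\end{aligned}
$$

Consequently

$$
\begin{aligned}
S'&=\bigl\langle e^2-(5L-4)e^4-(L-5)e^2\omega^2+m\omega^2\gamma^2\bigr\rangle,\\
D'&=\bigl\langle D-(L-2)\omega^4+(5L-4)e^4-m\omega^2\gamma^2+m(E\wedge\Gamma)^2-\tfrac3{L-1}(E\cdot\Gamma)^2\bigr\rangle .
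\end{aligned}
$$

We show that, for suitable small $c_1,c_2>0$, the drift points strictly inward on every face of the compact set

$$
\mathcal R=\Bigl\{D+2S\le9,\quad D\ge\tfrac1{2(L-1)},\quad S^2/D\ge c_1,\quad e_0^2+|N|^2\le c_2\Bigr\}.
$$

*First face.* For $L\ge4$ we have $2L-10-m\ge-6.2$, and $16e^4+2\omega^4-6.2e^2\omega^2\ge\omega^4$. By (18) and (19),

$$
(D+2S)'\le\langle e^2+\omega^2-\omega^4\rangle\le\bigl(2-\tfrac14(D+2S)\bigr)\langle\omega^2\rangle<0 .
$$

*Second face.* Use (18), (19), $\omega^2=D+e^2$ and $m\le L+1$. Then

$$
D'\ge D-(L-2)D^2+\bigl\langle(3L-4)e^4-3(L-1)De^2\bigr\rangle .
$$

Since $9(L-1)^2<4L(3L-4)$, the average exceeds $-LD^2$. Hence $D'>D-2(L-1)D^2=0$.

*Third face.* As $S\to0$, both $\langle e^2\rangle$ and $\langle\gamma^2\rangle$ equal $S/2+O(S^2)$, uniformly in the allowed range of $D$. Thus

$$
2S'/S=1+(m+5-L)D+O(S),\qquad D'/D=1-(L-2)D+O(S).
$$

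So $(\log(S^2/D))'=(m+3)D+O(S)$, which is positive once $c_1$ is small.

By continuity, these three strict inequalities persist for $e_0^2+|N|^2\le c_2$ when $c_2$ is small.

*Fourth face.* The variables $e_0$ and $N$ do not affect the fast flow. Therefore

$$
(e_0^2+|N|^2)'=\tfrac1{4\nu}\bigl(e_0\partial_{e_0}-N\cdot\partial_N\bigr)\langle\Psi\rangle .
$$

Expand $\langle\Psi\rangle$ in $(e_0,N)$. There are no linear terms, for the following reasons.

- At $N=0$, $\Psi$ is even in $e_0$.
- Terms linear in the traceless part of $N$ are odd in $(E,\Gamma)$, by invariance under conjugation with $\mathsf j$. They cancel between the two half periods.
- Terms linear in the scalar part of $N$ are multiples of $\omega\,E\wedge\Gamma=-\omega\dot\omega$, which averages to zero.

The bilinear term in $(e_0,N)$ is annihilated by $e_0\partial_{e_0}-N\cdot\partial_N$.

Since $[Z,\bar N]=0$ and $\langle[Z,Z^\top]\rangle=0$, the term quadratic in $N$ is $\frac2L\sum_l\langle\|ZN_{l-1}-N_lZ\|^2\rangle$. It is positive definite, because $\det Z=D>0$ at $e_0=0$ and $N_0=0$.

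The coefficient of $e_0^2$ is $\nu$ times

$$
2-6(L-1)D-6(6L-5)\langle e^2\rangle+\tfrac6{L-1}\langle\gamma^2\rangle .
$$

By (18), $\langle\gamma^2\rangle\le(1+S/D)\langle e^2\rangle\le(9L-8)\langle e^2\rangle$ on $\mathcal R$. So this expression is at most $-1$. Hence $(e_0^2+|N|^2)'<0$ on the fourth face when $c_2$ is small.

*Back to the map.* Write $\mathcal R=\{I_j\le0,\ j=1,\dots,4\}$. The fast flow is periodic with a smooth period. Integrating along its orbits gives smooth functions $\chi_j$ of mean zero with

$$
V_e\cdot\nabla\chi_j=8\nu I_j'-\nabla I_j\cdot\nabla^\pm\Psi .
$$

They are $\mathsf R$-invariant, by uniqueness. By (17), one gradient step changes $\widetilde I_j=I_j+\sigma\chi_j$ by

$$
\sigma^2\bigl(8\nu I_j'+O(\sigma+\delta)\bigr).
$$

For small $\sigma$ and $\delta$, this is negative near the $j$-th face. Hence the set of points near $\mathcal R$ with all $\widetilde I_j<0$ is nonempty and forward invariant. The union of its gauge orbits is open, by transversality of the slice.

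Statement 1 follows from (7) and $\omega^2\ge D$.

For statement 2, the fast periods are bounded on $\mathcal R$, and $\gamma^2$ reaches $S/2$ in each of them. By (17), the trajectory follows a full period, which takes $O(1/\sigma)$ steps, with error $O(\sigma)$. Since $S$ is bounded below independently of $c_2$, formula (7) gives the claim once $c_2$ is small.

For statement 3, one of $E\pm\Gamma$ has modulus at least $\sqrt S$. Over the next $O(1/\sigma)$ steps, its argument advances monotonically by an amount of order $\sigma$ per double step. It cannot return in fewer than a constant times $1/\sigma$ steps. $\square$
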